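# Tight Training-Time Bounds for Fixed, Scheduled and Dynamic Interruption Policies When Experience Does Not Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent that can become deadlocked must have its episodes interrupted, and the interruptions affect how fast it learns. Suppose that a policy which sees the agent's internal state can finish training in at most $T$ expected steps from every state. Suppose also that, on average, further experience increases neither the remaining training time nor the cost of an episode. We give a dynamic interruption policy that observes only episode lengths, needs no tuning, and finishes in $\mathcal O(T\ln T)$ expected steps. This is optimal. Under the same assumptions, the best fixed interruption length takes $\Theta(T^2)$ steps in the worst case, and the optimal exponent for a predetermined schedule that does not know $T$ is exactly $\sqrt2$. If episode costs may rise freely, the optimal bound is $\Theta(T^{3/2})$, with or without feedback.

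## 1. Introduction

In games such as Sokoban, one bad move can make a level unsolvable. Training systems therefore interrupt each episode after a chosen number of steps. A short limit withholds the experience of long solutions, and a long limit spends steps on deadlocks. The right limit also moves as the agent learns.

Wu et al. (2019) proposed choosing the limit dynamically with a multi-sampling bandit. Their aim was fast training without prior knowledge. Their theorem, however, bounds regret for a designed reward, against one fixed limit, along the training run that actually took place. Other limits would have produced a different agent, so the theorem does not bound training time.

The classical guarantee on time is due to Luby, Sinclair and Zuckerman (1993). For a randomized algorithm with independent, identically distributed runs, one predetermined sequence of limits succeeds in $\mathcal O(T\ln T)$ expected steps, where $T$ is the optimal time under full knowledge. Scaman (2023) refined this bound, and Ashur & Har-Peled (2025) gave randomized sequences. Other work learns limits over a stream of tasks (Gagliolo & Schmidhuber, 2007; Streeter et al., 2007; Cayci et al., 2020), and Xu (2026) separates adaptive from predetermined restarts under correlated randomness. These results do not bound the training time of an agent that keeps what it learns. For such agents, Zhou et al. (2026) show experimentally that resets speed up learning more than they speed up search, and that the best interval drifts. Zhang et al. (2026) study an adaptive horizon empirically.

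We bound training time directly. The benchmark is an informed policy, which knows the learning rule, the target and the agent's current state, and picks a new limit before every episode. Its time is measured on its own training run. We use two assumptions, both in expectation: experience is *harmless* (H), and the agent goes from *weak to strong* (W), meaning that episode costs do not rise. With $T$ bounding the informed time, the optimal worst-case training times are as follows.

| Assumptions | Best fixed length | Predetermined schedule | Dynamic policy |
|---|---|---|---|
| (H) and (W) | $\Theta(T^2)$ | $\Theta(T^{\sqrt2})$ | $\Theta(T\ln T)$ |
| (H) only | $\Theta(T^2)$ | $\Theta(T^{3/2})$ | $\Theta(T^{3/2})$ |

The $T^{\sqrt2}$ entry concerns a single schedule used for all $T$, and its lower bound holds for infinitely many $T$. The other lower bounds hold for all large $T$.

Thus the logarithmic overhead of Luby et al. extends to learning agents that satisfy (H) and (W), but attaining it now requires feedback. Their own sequence can take $\Omega(T^2)$ steps. The first row covers tabular Q-learning in deterministic games with nonnegative rewards, zero initialization and a fixed behavior policy. All three of its lower bounds already occur there. The $\Omega(T\ln T)$ lower bound is due to Luby et al.; to our knowledge, the matching upper bound for learning agents and the exponents $\sqrt2$ and $3/2$ are new.

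## 2. Problem Setup and Main Result

### 2.1. Problem Formulation

An agent has a countable state space $S$, an initial state $s_1$ and a target set $G\subseteq S$. A state includes everything kept between episodes, such as parameters and stored experience.

Each episode draws an independent seed $\omega$ from a fixed distribution. The seed determines the level and all random choices within it. In state $s$, the episode would end after $X(s,\omega)\in\{1,2,\dots,\infty\}$ steps. A positive integer *interruption length* $\tau$ is chosen before the seed is drawn. The episode then costs $\min(X,\tau)$ steps and leaves the agent in state

$$s^\tau=F\big(s,\omega,\min(X,\tau)\big),$$

where $F$ is the learning rule. Interrupted episodes may also change the state. The *training time* is the total cost until the state enters $G$. Since later episodes are not counted, we make the states of $G$ absorbing, with $X=1$.

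The expected cost of an episode is

$$c_s(\tau)=\mathbb E[\min(X,\tau)]=\sum_{y=1}^{\tau}\mathbb P_s(X\ge y).$$

The summands are nonincreasing, so

$$1\le c_s(\tau)\le\tau,\qquad c_s(2\tau)\le2c_s(\tau),\qquad \mathbb P_s(X\ge\tau)\le c_s(\tau)/\tau. \tag{1}$$

We distinguish four kinds of policy.

- A *fixed* policy uses the same length in every episode.
- A *schedule* is a sequence of lengths, possibly random, chosen independently of the episodes.
- A *dynamic* policy may randomize, and sees the cost of each past episode and whether it was interrupted.
- An *informed* policy knows the agent and the target, and sees the current state and all past seeds.

Let $V(s)$ be the infimum of the expected training time from $s$ over informed policies. Throughout, $T\ge2$ is an integer, $\kappa\ge1$, and implied constants are absolute.

**Assumption H($T$) (Harmless experience).** *There is a function $\Phi:S\to[0,T]$, zero on $G$, such that for every $s\notin G$ the expected progress $g_s(\tau)=\Phi(s)-\mathbb E[\Phi(s^\tau)]$ satisfies*

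$$0\le g_s(1)\le g_s(2)\le\cdots,\qquad \sup_\tau\frac{g_s(\tau)}{c_s(\tau)}\ge1. \tag{2}$$

The main case is $\Phi=V$ with $V\le T$. Bellman's equation for nonnegative costs (Strauch, 1966) states that $V(s)=\inf_\tau\{c_s(\tau)+\mathbb E[V(s^\tau)]\}$ for $s\notin G$, so the second condition in (2) is then automatic. The first says that extra steps, if they were free, would not set training back on average. Individual episodes may cause forgetting. The most efficient length may change arbitrarily from one state to the next.

**Assumption W($\kappa$) (Weak to strong).** *For every $\tau$ there is a function $b_\tau$ on $S$ such that, for all $s$ and $\tau'$,*

$$c_s(\tau)\le b_\tau(s)\le\kappa\,c_s(\tau),\qquad \mathbb E[b_\tau(s^{\tau'})]\le b_\tau(s). \tag{3}$$

For $\kappa=1$, this says that training does not raise the cost of any length in expectation. Larger $\kappa$ allows fluctuations by a bounded factor around such a trend.

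### 2.2. Expected Training Time Bound

Progress is hidden from a dynamic policy, so it must support all lengths at once. Sharing the total time equally among them gives no direct guarantee, because the agent may need one length while another is being played. We therefore equalize expected spending within a single episode. If length $2^j$ is used with probability about $1/c_s(2^j)$, each length costs about one step. By (2), one of them also yields a constant amount of progress.

The difficulty is that $c_s$ is unknown and changes while it is being measured. Algorithm 1, which we call EqualSpend.MS, measures it by multi-sampling. It plays one length until a budget is used up, and counts the episodes.

> **Algorithm 1** EqualSpend.MS
>
> For each epoch $J=1,2,\dots$, use arms $j=0,\dots,J$, where arm $j$ has length $2^j$. Set
> $$m_j=2(J-j)+6,\qquad w_j=\left\lceil\frac{2^J}{64J(J-j+1)^2}\right\rceil .$$
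> For each round $r=0,\dots,2^J-1$ of the epoch:
>
> (1) For each $j$ such that $w_j$ divides $r$, *probe* arm $j$: play episodes with length $2^j$ until their total cost is at least $m_j2^j$. If this takes $N$ episodes, set
> $$p_j=\frac{N}{m_j2^j}.$$
> (2) Draw $\xi$ uniformly from $(0,1)$. Play one *main* episode with length $2^j$, for the largest $j$ such that $\xi\le p_j$.

Every episode costs at least one step, so $p_j\le1$. Also $p_0=1$, so step (2) is well defined. The agent trains on all episodes, including probes, and is never reinitialized.

**Theorem 1 (Expected training time of EqualSpend.MS).** *If the agent satisfies* H($T$) *and* W($\kappa$), *then Algorithm 1 has expected training time*

$$\mathcal O\big(\kappa^2\,T\ln(\kappa T)\big).$$

The algorithm does not use $T$, $\kappa$, $G$ or any reward. The same run therefore has this guarantee for every target for which the assumptions hold.

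Geometric lengths with equal shares come from Luby et al. (1993), and Scaman (2023) mixes lengths with probabilities inversely proportional to the lengths themselves. The probe is a fixed-budget version of the multi-sampling step of Wu et al. (2019). Periodic re-estimation is standard in nonstationary problems (Besbes et al., 2015). Our proof, given in the supplemental materials, rests on two facts. A probe cannot cause overspending in expectation, even though it trains the agent. And an arm's cost trend changes by a factor of two only $\mathcal O(J)$ times in expectation, so few probes are needed.

### 2.3. Interruption without Observed Information

A schedule cannot measure $c_s$ and must hedge against all cost curves. For $\alpha\in\{\sqrt2-1,\,1/2\}$, define the schedule $\mathrm{Power}(\alpha)$ as follows. Stage $k=0,1,\dots$ has $n=2^k$ episodes. Their lengths are drawn independently, with

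$$\mathbb P(\tau\ge x)=q_k(x):=x^{-\alpha}\min\{1,(B/x)^{3/4}\},\qquad B=n^{1/(1+\alpha)}. \tag{4}$$

Ashur & Har-Peled (2025) use a tail of order $1/x$ for independent runs. Below $B$, the tail in (4) is much heavier.

**Theorem 2 (Expected training time without feedback).** *Suppose that the agent satisfies* H($T$).

*(a) If it also satisfies* W($\kappa$), *then $\mathrm{Power}(\sqrt2-1)$ has expected training time $\mathcal O(\kappa T^{\sqrt2})$.*

*(b) $\mathrm{Power}(1/2)$ has expected training time $\mathcal O(T^{3/2})$.*

*(c) The fixed length $2T$ has expected training time at most $4T^2$.*

## 3. Application to Games

### 3.1. Monotone Agents

The assumptions can sometimes be checked without computing $V$. Call an agent *monotone* if its states carry a partial order $\preceq$ in which $G$ is upward closed and, for every seed, all $s\preceq s'$ and all $\tau\le\tau'$,

$$X(s',\omega)\le X(s,\omega),\qquad s\preceq s^\tau\preceq(s')^{\tau'}. \tag{5}$$

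Condition (5) refers to the agent before $G$ is made absorbing.

**Proposition 1.** *A monotone agent with $V(s_1)\le T$, restricted to the states above $s_1$, satisfies* W(1) *and* H($T$) *with $\Phi=V$.*

One example is an agent with a growing library of skills. The seed specifies a sequence of subtasks and the skill gained by completing each. The duration of each subtask, possibly infinite, is a nonincreasing function of the current library. By induction, a larger library completes every subtask no later, which gives (5).

A second example is Q-learning (Watkins & Dayan, 1992).

**Corollary 1.** *Consider tabular Q-learning in a finite deterministic game with nonnegative rewards and a fixed distribution of levels. Assume zero initialization, a constant step size in $(0,1]$, a fixed behavior policy, and no extra update at an interruption. For every upward-closed set of target tables with $V(s_1)\le T$, Algorithm 1 has expected training time $\mathcal O(T\ln T)$.*

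The game may be Sokoban, and the target may be $Q\ge Q^*-\varepsilon$ on any chosen set of moves. The learner in the main GridWorld experiment of Zhou et al. (2026) meets these conditions.

### 3.2. Comparative Results

A *corridor agent* is Q-learning with step size $1/2$ in a game with one move per position. Each level is either a reward-free loop, which is a deadlock, or a corridor whose last move pays 1 and ends the episode. After $m$ completions of a corridor, its last move has value $1-2^{-m}$. Requiring a given number of completions of each corridor is therefore an upward-closed target. These agents fall under Corollary 1 and Proposition 1.

**Theorem 3 (Lower bounds).** *The following bounds on expected training time hold, with $T$ sufficiently large.*

*(a) There is a corridor agent with $V(s_1)\le T$ on which every fixed length takes $\Omega(T^2)$ steps.*

*(b) Given a schedule, let $f(T)$ be its worst-case time over corridor agents with $V(s_1)\le T$. Then $f(T)>T^{\sqrt2}/10$ for infinitely many $T$. Moreover, $f(T)=\Omega(T^{4/3})$ for every large $T$, even if the schedule is designed for that $T$.*

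*(c) (Luby et al., 1993.) Every dynamic policy takes $\Omega(T\ln T)$ steps on some corridor agent with $V(s_1)\le T$.*

*(d) There is an agent satisfying* H($T$) *with $\Phi=V$ on which every dynamic policy takes $\Omega(T^{3/2})$ steps.*

The exponent $\sqrt2$ has a short explanation. To find a rare long level among many short ones, a schedule must offer about $T$ lengths of size $T$ within its first $f(T)$ episodes. Those lengths cost about $T^2$ steps on a second agent, which often deadlocks and needs only $f(T)$ short episodes. Hence $f(f(T))$ is at least of order $T^2$. Theorem 2(a) shows that no other obstruction raises the exponent.

Some assumption like (H) is necessary. Let $X=\infty$, let the state record $\min(\tau,2)$ for the last $n$ episodes, and let the target be a secret word in $\{1,2\}^n$. Then $V\le2n$. A dynamic policy receives no information, and its first $2^{n-1}$ episodes try at most half of the words. For some word it therefore needs at least $2^{n-2}$ expected steps.

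## 4. Conclusion

When experience is harmless and episode costs do not rise, episode lengths alone suffice to train within a logarithmic factor of the informed bound. Fixed lengths and predetermined schedules lose polynomial factors in the worst case. Without the condition on costs, the worst-case advantage of feedback disappears.

The benchmark chooses each length before the episode, so it does not include deadlock detectors that act during play. We have not optimized constants, and we do not claim that deep actor-critic methods satisfy the assumptions.

## Supplemental Materials

### A. A Progress Bound

Set $U=2T$. Episode $t$ starts in state $s_t$ and uses length $\tau_t$. Let $\mathcal F_t$ be the full history up to and including $s_t$, before $\tau_t$ is drawn. The following lemma is an additive drift argument in the sense of He & Yao (2001).

**Lemma 1.** *Assume* H($T$). *For each $s\notin G$ there is a length $x_s\le U$ such that, with $h_s=c_s(x_s)$, we have $g_s(\tau)\ge h_s/2$ for all $\tau\ge x_s$. Put $x_s=1$ and $h_s=0$ on $G$, and define*

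$$d_t=h_{s_t}\,\mathbb P(\tau_t\ge x_{s_t}\mid\mathcal F_t).$$

*Then, for every policy and every finite stopping time $\sigma$,*

$$\mathbb E\Big[\sum_{t\ge\sigma}d_t\,\Big|\,\mathcal F_\sigma\Big]\le U. \tag{6}$$

*Proof.* If some $x\le U$ has $g_s(x)\ge c_s(x)$, take $x_s=x$. Otherwise $\sup_{\tau>U}g_s(\tau)/c_s(\tau)\ge1$. For $\tau>U$, the states $s^\tau$ and $s^U$ agree unless $X>U$. By (1),

$$g_s(U)\ge g_s(\tau)-T\,\mathbb P_s(X>U)\ge\frac{g_s(\tau)}{c_s(\tau)}\,c_s(U)-\frac{c_s(U)}2 .$$

Taking the supremum gives $g_s(U)\ge c_s(U)/2$, and we take $x_s=U$. In both cases the first claim follows because $g_s$ is nondecreasing.

Since $g_s\ge0$, we get $\mathbb E[\Phi(s_t)-\Phi(s_{t+1})\mid\mathcal F_t]\ge d_t/2$. Summing from $\sigma$ and using $0\le\Phi\le T$ proves (6). ∎

### B. Proof of Theorem 1

Replacing $b_\tau$ by $\min(b_\tau,\tau)$ preserves (3), so we assume $1\le b_\tau\le\tau$. Under any policy, $b_\tau(s_t)$ is a supermartingale.

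In Lemmas 2 and 3 we fix an epoch $J$ and condition on the history at its start. An epoch has a bounded number of episodes, so optional stopping applies throughout.

A *window* of arm $j$ runs from the start of one of its probes to the start of its next probe, or to the end of the epoch. Arm $j$ has at most $64J(J-j+1)^2$ windows. Each contains at most $w_j$ main episodes, all of which use the $p_j$ from that window's probe. In a main episode,

$$\mathbb P(\tau_t=2^j\mid\mathcal F_t)\le p_j\le\mathbb P(\tau_t\ge2^j\mid\mathcal F_t). \tag{7}$$

When discussing arm $j$, we write $b=b_{2^j}$.

**Lemma 2.** *The expected cost of epoch $J$ is $\mathcal O(\kappa J2^J)$.*

*Proof.* A probe of arm $j$ costs at most $(m_j+1)2^j$. With $i=J-j$, all probes together cost at most

$$64J2^J\sum_{i\ge0}(i+1)^2(2i+7)2^{-i}=\mathcal O(J2^J).$$

Consider one probe of arm $j$, with $N$ episodes. Let $\beta_u$ be the value of $b$ before its $u$-th episode, and $\beta_{N+1}$ the value after its last. The process $M_n=n\beta_{n+1}-\sum_{u\le n}\beta_u$ starts at zero and has increments $n(\beta_{n+1}-\beta_n)$. It is therefore a supermartingale, and

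$$\mathbb E[N\beta_{N+1}]\le\mathbb E\sum_{u\le N}\beta_u\le\kappa\,\mathbb E[\text{cost of the probe}]\le\kappa(m_j+1)2^j.$$

Let $t$ be the main episode of a given round in this window. Since $p_j$ is known when the probe ends,

$$\mathbb E[p_j\,c_{s_t}(2^j)]\le\mathbb E[p_j\,b(s_t)]\le\mathbb E[p_j\,\beta_{N+1}]\le2\kappa.$$

By (7), each of the $2^J$ main episodes has expected cost at most $2\kappa(J+1)$. ∎

**Lemma 3.** *If $J\ge14$ and $2^J\ge4096\kappa T$, then epoch $J$ ends outside $G$ with probability at most $2/5$.*

*Proof.* Consider a window of arm $j$, and let $a$ be the value of $b$ at its start. Call the window *unstable* if $b(s_t)\notin(a/2,2a)$ for some episode $t$ in it. Call it *unlucky* if it is not unstable and $p_j\le1/(8a)$.

*Unstable windows.* Let $\sigma$ be the first episode of the window with $b(s_\sigma)\notin(a/2,2a)$, or the first episode after the window if there is none. Put $R=b(s_\sigma)/a$ and $\psi(R)=R-1-\ln R$. The function $\psi$ is nonnegative, and is at least $\ln2-\frac12$ outside $(1/2,2)$. Since $\mathbb E[R]\le1$,

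$$\mathbb E[-\ln R]\ge\mathbb E[\psi(R)]\ge(\ln2-\tfrac12)\,\mathbb P(\text{unstable}).$$

By Jensen's inequality, $\ln b(s_t)$ is also a supermartingale. Its expected decrease over the whole window is therefore at least the right-hand side. The decreases over consecutive windows sum to at most $j\ln2$. Hence the expected number of unstable windows of arm $j$ is at most $j\ln2/(\ln2-\frac12)\le4J$.

*Unlucky windows.* Condition on the start of the window, and put $n_0=\lfloor m_j2^j/(8a)\rfloor$. Let $Y_u$ be $2^{-j}$ times the cost of the probe's $u$-th episode if that episode is played and starts with $b\le2a$. Otherwise let $Y_u=0$. Then $Y_u\in[0,1]$, and its conditional mean is at most $2a/2^j$. From $e^y\le1+(e-1)y$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_{u\le n_0}Y_u\Big)\le e^{(e-1)m_j/4}.$$

In an unlucky window, $N\le n_0$ and the sum is at least $m_j$. By Markov's inequality, this has probability at most $e^{-m_j/2}=e^{-(J-j)-3}$.

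*Good rounds.* Call a round *bad* if its main episode lies in an unstable or unlucky window of some arm, and *good* otherwise. For $J\ge14$, the expected number of bad rounds is at most

$$\sum_{j=0}^J\big(4Jw_j+2^Je^{-(J-j)-3}\big)\le0.19\cdot2^J+4J(J+1)\le2^J/4.$$

With probability at least $2/3$, there are therefore at least $2^J/4$ good rounds.

Suppose the main episode $t$ of a good round starts in $s\notin G$. Let $j$ be the least index with $2^j\ge x_s$. Then $j\le J$, because $x_s\le2T$. For the current window of arm $j$, (1) and (3) give

$$h_s\ge\frac{c_s(2^j)}2\ge\frac{b(s)}{2\kappa}\ge\frac a{4\kappa}.$$

By (7), $d_t\ge p_jh_s\ge1/(32\kappa)$.

If the epoch ends outside $G$ and has at least $2^J/4$ good rounds, its values $d_t$ sum to at least $2^J/(128\kappa)\ge16U$. By (6), this has probability at most $1/16$. Finally, $1/3+1/16<2/5$. ∎

Let $J_0$ be the least index satisfying the conditions of Lemma 3, so that $2^{J_0}=\mathcal O(\kappa T)$. Epoch $J_0+i$ starts outside $G$ with probability at most $(2/5)^i$. By Lemma 2, the expected training time is at most a constant times

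$$\kappa\sum_{J<J_0}J2^J+\kappa\sum_{i\ge0}(2/5)^i(J_0+i)2^{J_0+i}=\mathcal O(\kappa J_02^{J_0}).$$

This proves Theorem 1. ∎

### C. Proof of Theorem 2

For part (c), the fixed length $U$ gives $d_t\ge1$ outside $G$. By (6), training takes at most $U$ episodes in expectation, each costing at most $U$.

For the schedules, let $n$ and $B$ refer to stage $k$. Define

$$C_k(s)=\sum_{y\ge1}q_k(y)\,\mathbb P_s(X\ge y)\quad(s\notin G),\qquad C_k(s)=0\quad(s\in G).$$

This is the expected contribution to training time of a stage-$k$ episode that starts in $s$.

**Lemma 4.** *Let $s\notin G$, $x=x_s$, $h=h_s$ and $d=q_k(x)h$. Then*

$$C_k(s)\le2h^{1-\alpha}+9d\max\{1,B/x\}^{1-\alpha}. \tag{8}$$

*Proof.* For $y\le x$, the numbers $\mathbb P_s(X\ge y)$ lie in $[0,1]$ and sum to $h$. Since $q_k(y)\le y^{-\alpha}$, these terms contribute at most $\int_0^hy^{-\alpha}\,\mathrm dy\le2h^{1-\alpha}$.

By (1), the remaining terms contribute at most $(h/x)\int_x^\infty q_k(y)\,\mathrm dy$. If $x\ge B$, the integral equals $xq_k(x)/(\alpha-\frac14)\le7xq_k(x)$. If $x<B$, it is at most $2B^{1-\alpha}+7B^{1-\alpha}$, and $h/x=d\,x^{\alpha-1}$. ∎

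Put $\rho_k=B/U$ and $\varphi_k=\max\{\rho_k^{1/8},\rho_k\}$. For both values of $\alpha$, we have $\alpha(1+\alpha)\le1$ and $\alpha(1+\alpha)-\frac34(1-\alpha)\ge\frac18$. Hence

$$n^\alpha\Big(\frac U{q_k(U)}\Big)^{1-\alpha}=U^{1+\alpha}\rho_k^{\alpha(1+\alpha)}\max\big\{1,\rho_k^{-3(1-\alpha)/4}\big\}\le U^{1+\alpha}\varphi_k. \tag{9}$$

Let $A_k$ be the event that stage $k$ starts outside $G$, and let $A_{-1}$ be the sure event. If $\rho_k\ge1$, then $d_t\ge U^{-\alpha}$ for every episode of stage $k$ that starts outside $G$. By (6),

$$\mathbb P(A_{k+1}\mid A_k)\le U^{1+\alpha}/n\le1/\rho_k.$$

The sequence $\rho_k$ is geometric, with ratio $2^{1/(1+\alpha)}\in(1,2)$. When $\rho_k\ge8$, applying the last bound to stages $k-3$ and $k-2$ gives $\mathbb P(A_{k-1})\le32/\rho_k^2$. Therefore

$$\sum_k\varphi_k\,\mathbb P(A_k)\le\sum_k\varphi_k\,\mathbb P(A_{k-1})=\mathcal O(1). \tag{10}$$

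Within stage $k$ we have $h_{s_t}\le d_t/q_k(U)$, and concavity gives $\sum_th_{s_t}^{1-\alpha}\le n^\alpha(\sum_th_{s_t})^{1-\alpha}$. Combining (6), (8), (9) and Jensen's inequality,

$$\mathbb E\Big[\sum_{t\in\text{stage }k}C_k(s_t)\,\Big|\,A_k\Big]\le2U^{1+\alpha}\varphi_k+9UB^{1-\alpha}. \tag{11}$$

**Part (b).** For $\alpha=1/2$, we have $UB^{1/2}=U^{3/2}\rho_k^{1/2}\le U^{3/2}\varphi_k$. The claim follows from (10) and (11).

**Part (a).** For $\alpha=\sqrt2-1$, we have

$$B^{1-\alpha}=n^\alpha,\qquad 1/\alpha=2+\alpha.$$

By (10) and (11), the stages with $n\le U$ contribute $\mathcal O(U^{1+\alpha})$ in total.

Fix a stage $k$ with $n>U$. We bound its cost through a state visited in the previous stage. For episodes $t$ of stage $k-1$, define

$$Z_t=\frac nU\,q_k(x_{s_t})\,h_{s_t}.$$

Then $Z_t\le n$. Since $q_k\le2q_{k-1}$, also $Z_t\le2nd_t/U$.

Divide stage $k-1$ into consecutive blocks. Block $i$ has $n2^{-i-1}$ episodes for $1\le i<k$, and block $k$ is the one remaining episode. Let $\sigma$ be the first episode $t$ with $Z_t\le4^{i+1}$, where $i$ is the index of its block. It exists because $n\le4^{k+1}$.

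If block $i<k$ passes without stopping, its values $d_t$ sum to more than $2^iU$. By (6), this has probability at most $2^{-i}$ given the history at the start of the block. So block $i$ is reached with probability at most $2^{-i(i-1)/2}$ given $A_{k-1}$. Writing $Z=Z_\sigma$,

$$\mathbb E[(1+Z)^3\mid A_{k-1}]\le\sum_{i\ge1}(1+4^{i+1})^3\,2^{-i(i-1)/2}=\mathcal O(1). \tag{12}$$

For each episode $t$ of stage $k$ and each $\tau$, (3) gives $\mathbb E[c_{s_t}(\tau)\mid\mathcal F_\sigma]\le\kappa c_{s_\sigma}(\tau)$. Average over $\tau$ drawn from (4). Given $\mathcal F_\sigma$, the expected contribution of stage $k$ is then at most $\kappa nC_k(s_\sigma)$. This also holds if $s_\sigma\in G$, when both sides vanish.

Suppose $s_\sigma\notin G$. Apply Lemma 4 at $s_\sigma$, where $d=UZ/n$, and multiply by $n$. The resulting terms are bounded as follows.

- Since $h\le d/q_k(U)$, (9) gives $nh^{1-\alpha}\le Z^{1-\alpha}U^{1+\alpha}\varphi_k$.
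- Since $\rho_k\ge1/U$, we have $nd=UZ\le ZU^{1+\alpha}\varphi_k$. This covers the case $x\ge B$.
- If $x<B$, then $x^{-\alpha}\le d$ because $h\ge1$. Hence
$$nd(B/x)^{1-\alpha}\le n^{1+\alpha}d^{1/\alpha}=Z^{2+\alpha}\,U^{1+\alpha}\,\frac Un .$$

By (12), the expected contribution of stage $k$ is

$$\mathcal O\big(\kappa U^{1+\alpha}(\varphi_k+U/n)\,\mathbb P(A_{k-1})\big).$$

Summing over stages with $n>U$ and using (10) gives $\mathcal O(\kappa U^{\sqrt2})$. ∎

### D. Proofs of Proposition 1 and Corollary 1

Let $s\preceq s'$. An informed policy for $s$ can be run from $s'$ by tracking the state that the same seeds and lengths would have produced from $s$. By (5), the real state always dominates the tracked one, and no episode costs more. Since $G$ is upward closed, $V(s')\le V(s)$.

It follows that $V\le T$ above $s_1$ and, by (5), that $g_s$ is nonnegative and nondecreasing for $\Phi=V$. Bellman's equation gives the rest of H($T$). Finally, (5) gives $c_{s^{\tau'}}(\tau)\le c_s(\tau)$ for every seed, and setting $X=1$ on $G$ preserves this. So W(1) holds. ∎

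For the corollary, order Q-tables entrywise. If move $u$ leads from position $z$ to $z'$, put

$$(\mathcal TQ)(z,u)=r(z,u)+\gamma\max_vQ(z',v),$$

where $\gamma$ is the discount factor and terminal positions have value zero. An update with step size $\eta$ replaces one entry of $Q$ by the corresponding entry of $(1-\eta)Q+\eta\mathcal TQ$. This map preserves the order.

The zero table satisfies $Q\le\mathcal TQ$. If $Q\le\mathcal TQ$, the updated table $Q'$ satisfies $Q\le Q'\le\mathcal TQ\le\mathcal TQ'$. So on the countable set of reachable tables, no update decreases an entry.

The behavior policy is fixed, so the seed determines the sequence of moves and $X$ regardless of the table. A longer episode only appends updates. This proves (5), and Proposition 1 and Theorem 1 apply. ∎

### E. Proof of Theorem 3

In (a), (c), (d) and the second claim of (b), it suffices to treat the values of $T$ given below. Every large $T$ exceeds one of them by at most a constant factor.

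**Part (a).** Take corridors of lengths 1 and $n\ge2$, each with probability $1/2$. The target is $n$ completions of the first and one of the second. Using length 1 until the first requirement is met, and then length $n$, takes $3n+1$ expected steps. Set $T=3n+1$.

A fixed length below $n$ never finishes. Any other fixed length needs at least $2n$ episodes in expectation, each of mean cost $(n+1)/2$. By Wald's identity, it takes at least $n^2$ expected steps.

**Part (b), first claim.** Let $(\tau_t)$ be the schedule. We use two agents.

The first has a corridor of length 1 and a loop, each with probability $1/2$. Its target is $n$ completions, so $V(s_1)\le2n$. The first $n$ episodes are always played, and therefore

$$f(2n)\ge\tfrac12\sum_{t\le n}\mathbb E[\tau_t]. \tag{13}$$

The second has a corridor of length $L\ge2$ with probability $1/L$, and one of length 1 otherwise. Its target is one completion of the long corridor, so $V(s_1)\le2L$. If $n\ge2f(2L)$, Markov's inequality shows that it finishes within $n$ episodes with probability at least $1/2$. A union bound then gives

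$$\sum_{t\le n}\mathbb P(\tau_t\ge L)\ge L/2. \tag{14}$$

By (13) and (14), $n\ge2f(2L)$ implies $f(2n)\ge L^2/4$.

Suppose $f(T)\le T^{\sqrt2}/10$ for all large $T$. For large $L$, take $n=\lceil(2L)^{\sqrt2}/5\rceil$. Then $n\ge2f(2L)$ and $2n\le(2L)^{\sqrt2}/2$, so

$$L^2/4\le f(2n)\le(2n)^{\sqrt2}/10\le L^2/5,$$

a contradiction.

The sequence of Luby et al. has $\mathcal O(n/L)$ terms of size at least $L$ among its first $n$. The same union bound shows that it needs $\Omega(L^2)$ steps on the second agent, as stated in Section 1.

**Part (b), second claim.** Let $a\ge2$ be even and $T=3a^3$. Consider two agents.

- Agent I has a corridor of length $a$ with probability $a^{-3}$, a loop with probability $1/a$, and a corridor of length 1 otherwise.
- Agent II has a corridor of length $a^3$ with probability $a^{-2}$, and one of length $a$ otherwise.

Each must complete its longer corridor once. The fixed lengths $a$ and $a^3$, respectively, show that $V(s_1)\le T$.

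Fix a realization of the schedule. Take its shortest prefix that contains either $a^3/2$ lengths of at least $a$, or $a^2/2$ lengths of at least $a^3$. If there is no such prefix, both expected times are infinite. Otherwise, by a union bound, each agent remains unfinished throughout the prefix with probability at least $1/2$.

In the first case, Agent II pays at least $a$ for each of $a^3/2$ episodes while unfinished. In the second, Agent I pays at least $a^2$ in expectation for each of $a^2/2$ episodes while unfinished. So the two expected times sum to at least $a^4/4$. Averaging over realizations gives $f(T)\ge a^4/8$.

**Part (c).** We include a version of the argument of Luby et al. Let $T=2^J$. For $0\le j\le J$, agent $j$ has a corridor of length $2^j$ with probability $2^j/T$, and a loop otherwise. Its target is one completion, so $V(s_1)\le T$.

Fix the policy's random bits. Until training ends, it sees only interruptions, so it follows one sequence $(\tau_t)$ for all $j$. Let $H=T(J+1)/4$, and let $\tau'_t$ be the part of $\tau_t$ that falls within the first $H$ steps of this sequence. Agent $j$ finishes within $H$ steps with probability at most $\sum_t\mathbb 1\{\tau'_t\ge2^j\}\,2^j/T$.

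Summed over $j$, these bounds are at most $\sum_t2\tau'_t/T=(J+1)/2$. After averaging over the random bits, some agent finishes within $H$ steps with probability at most $1/2$. Its expected training time is at least $T(J+1)/8$.

**Part (d).** Let $L\ge2$, $T=4L$ and $\theta=L^{-1/2}$. A non-target state consists of a counter $k\in\{0,\dots,L\}$ and a mode, *safe* or *risky*. For $k=0$ the mode is always safe. Put $v_k=2L+2k$ and $\lambda_k=1/(v_k-L+1)\le1/L$.

- In risky mode, $X$ is 1 or $\infty$ with equal probability. If $X=1$, the counter decreases by one.
- In safe mode, $X=L$ with probability $\lambda_k$, and completing such an episode reaches the target. Otherwise $X=1$. The counter does not change.

After every episode that misses the target, the mode is redrawn independently. It is risky with probability $\theta$ if the new counter is positive. The initial state is $(L,\text{risky})$.

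Set $\Phi=v_k$ in both modes. In risky mode, $g_s(\tau)=1=c_s(1)$ for all $\tau$. In safe mode, $g_s(\tau)=0$ for $\tau<L$, and for $\tau\ge L$,

$$g_s(\tau)=\lambda_kv_k=1+\lambda_k(L-1)=c_s(\tau).$$

So H($T$) holds. In every non-target state, $g_s\le c_s$ with equality for some length. Summing expected progress along a run therefore shows that $\Phi=V$.

Consider a dynamic policy with finite expected training time $M$. Let $N$ be the number of episodes until the target is reached or the counter becomes zero. Let $N'$ count those with length at least $L$.

The newly drawn mode is independent of the policy's choice of length. Each episode counted by $N'$ therefore deadlocks with probability at least $\theta/2$, and

$$\mathbb E[N]\le M,\qquad \mathbb E[N']\le\frac{2M}{\theta L}.$$

The first $N$ episodes reach the target with probability at most $\mathbb E[N']/L$. They decrease the counter at most $(1+\theta\,\mathbb E[N])/2$ times in expectation, and $L$ decreases are needed to reach zero. One of the two outcomes occurs almost surely, so

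$$1\le\frac{\mathbb E[N']}L+\frac{1+\theta\,\mathbb E[N]}{2L}\le\frac{5M}{2L^{3/2}}+\frac14 .$$

Hence $M\ge0.3\,L^{3/2}$. ∎
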